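# Neural integrators with a dead zone: The least cost of ignoring weak Gaussian input

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural integrator can be protected against mistuned feedback by making it unresponsive to inputs smaller than a limit $R$. Cain, Barreiro, Shadlen and Shea-Brown found that this costs little in two-choice decisions. They derived a cost of order $R^3$ for independent samples, and observed a smaller one in simulations with Ornstein–Uhlenbeck (OU) input. We ask how small the cost can be made.

For OU input of known strength, we answer this for every $R$, among all circuits that stand still while the input is weak. The least mean decision time at error rate $\epsilon$ is $\log(1/\epsilon)/K+O(1)$, with an explicit rate $K$. A perfectly tuned one-dimensional integrator attains it by giving extra weight to inputs at the edges of the dead zone. We then allow arbitrary processing of the inputs that exceed the limit, for weak signals and long viewing times. If Gaussian noise passes through $m$ identical synaptic filters, the least fraction of information lost as $R\to0$ is of order $R^{\alpha_m}$, up to logarithms, where $\alpha_m=5,\,4,\,21/5,\,32/7,\,5,\dots$ The integrator of Cain et al. has the best possible order exactly when $m\le2$.

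## 1 Introduction

A circuit that accumulates evidence must keep what it has gathered while responding to what arrives next. Linear feedback does both only when it is finely tuned (Seung, 1996). Circuits made of bistable elements keep their state without such tuning, but they do not respond to weak input (Koulakov et al., 2002; Goldman et al., 2003).

Cain et al. (2011) studied the resulting cost in a ratchet model, which discards all input in a *dead zone* $[-R,R]$. For independent samples they showed that the cost begins at order $R^3$. For correlated input they found numerically that it is smaller still: about 60% of the input could be discarded with little change in performance. They left the analysis of the reaction time task with correlated input open. They also suggested that every robust mechanism must give up some information.

Here we determine how much must be given up, once the dead zone is fixed. For circuits that stand still in the dead zone and receive OU input, we find the optimal relation between speed and accuracy up to a bounded delay, and a circuit that attains it. For weak signals and long viewing times, we also bound every possible observer of the remaining input, and show how the bound depends on synaptic filtering.

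## 2 Materials and methods

### 2.1 Model and task overview

The input is $I_t=\pm\mu+Z_t$. Here $\mu>0$ is known and $Z$ is stationary Gaussian noise with mean zero and unit variance. The task is to report the sign. We write $\mathbb P_\pm$ and $\mathbb E_\pm$ for the two alternatives. The limit $R>0$ is measured in standard deviations of the input.

In the *reaction time* task, the circuit chooses its decision time $\tau$. We require an error probability of at most $\epsilon<1/2$ under each alternative, and average the mean of $\tau$ over the two.

In the *controlled duration* task, a statistic $V$ is computed from the input on $[0,T]$. Its squared signal-to-noise ratio for weak signals is proportional to $(\partial_\mu\mathbb E_+V)^2/\operatorname{Var}V$, evaluated at $\mu=0$. Its *efficiency* is this quantity divided by the largest value available from the whole input. Its *loss* is one minus its efficiency. We let $T\to\infty$ first, and our bounds hold for both the lower and the upper limit.

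### 2.2 Sensory input

The noise is white noise passed through $m$ exponential filters of unit time constant:
$$(1+d/dt)^mZ=\sigma\dot W .$$
The constant $\sigma$ gives unit variance. The vector $\mathbf Z=(Z,Z',\dots,Z^{(m-1)})$ is a Gaussian Markov process with nonsingular covariance. The case $m=2$ corresponds to an alpha-function synapse.

The case $m=1$ is the input of Cain et al., and we use it throughout the reaction time task:
$$dI=(\pm\mu-I)\,dt+\sqrt2\,dW .$$
Let $\varphi$ be the standard normal density, and put
$$p(x)=\varphi(x-\mu),\qquad S_\mu=\int_{-R}^R\frac{dx}{p(x)},\qquad q=2\int_R^\infty\varphi(x)\,dx .$$
Under $\mathbb P_+$ the generator is $\mathcal Lf=(pf')'/p$. We write $L_t^x$ for the local time, normalized as the density at $x$ of the time spent by $I$ up to $t$.

### 2.3 Circuits with a dead zone

With unit gain and mistuning $\beta$, the model of Cain et al. is
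$$\frac{dE}{dt}=(\beta E+I)\,\mathbf 1\{|\beta E+I|>R\}.$$
We call the tuned case $\beta=0$ the *ratchet*. The *boosted ratchet*, with boost $b\ge0$, is
$$E_t^b=\int_0^tI_s\mathbf 1\{|I_s|>R\}\,ds+b\,(L_t^R-L_t^{-R}).\tag{1}$$
The last term is the limit, as $\delta\to0$, of an extra drive $\pm b/\delta$ applied when $R<|I|<R+\delta$. The dead zone is therefore unchanged. In the reaction time task, the circuit reports the sign of $E^b$ when $|E^b|$ first reaches a threshold $\theta$.

A circuit that stands still in the dead zone sees the input with its weak segments cut out. Define the *spliced input* $Y$ by
$$A_t=\int_0^t\mathbf 1\{|I_u|>R\}\,du,\qquad \gamma_s=\inf\{t:A_t>s\},\qquad Y_s=I_{\gamma_s}.$$
A *holding rule* consists of a stopping time $\tau$ of the input and a choice, such that $A_\tau$ is a stopping time of $Y$ and the choice is determined by $Y$ up to $A_\tau$. Independent randomization is allowed.

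This class includes threshold readouts of every well-posed system $\dot{\mathbf x}=F(\mathbf x,I)$, of any dimension, with $F=0$ for $|I|\le R$. It includes races between two ratchets. A mistuned ratchet with $|\beta|\theta<R$ is a holding rule for the smaller limit $R-|\beta|\theta$.

An *observer* is more general. It may compute any statistic of the path $I_t\mathbf 1\{|I_t|>R\}$, and so may also use the durations of the silences.

### 2.4 Mathematical methods

Besides standard stochastic calculus and Gaussian tail bounds, we use three known results.

- If a test has both error probabilities at most $\epsilon$, its log-likelihood ratio at stopping has $\mathbb P_+$-mean at least $d(\epsilon)=(1-2\epsilon)\log\frac{1-\epsilon}{\epsilon}$ (Wald, 1945).
- A random walk with independent, identically distributed steps $\xi$ of positive mean overshoots any nonnegative level by at most $\mathbb E\xi^2/\mathbb E\xi$ on average (Lorden, 1970).
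- The largest correlation between functions of two jointly Gaussian vectors is attained by linear functions (Kolmogorov and Rozanov, 1960).

We also use the following identity for $m=1$. Let $g$ be a signed measure consisting of a density of at most linear growth and point masses at $\pm R$. Put
$$\bar g=\int p\,dg,\qquad \psi'(x)=\frac1{p(x)}\int_x^\infty p(y)\,[g(dy)-\bar g\,dy].$$
Gaussian tail bounds show that $\psi'$ is bounded, and $\mathcal L\psi=\bar g-g$. Under $\mathbb P_+$, the Itô–Tanaka formula gives
$$\int L_t^x\,g(dx)=\bar g\,t+\psi(I_0)-\psi(I_t)+\sqrt2\int_0^t\psi'(I_u)\,dW_u.\tag{2}$$

## 3 Results

### 3.1 How much performance must a dead zone cost?

Let $T^*(\epsilon)$ be the infimum of the mean decision time over holding rules.

**Result 1 (all holding rules).** *Let the input be OU, and fix any $\mu,R>0$. Then*
$$T^*(\epsilon)=\frac{\log(1/\epsilon)}{K}+O(1),\qquad K=\mu^2\,\mathbb P_+(|I_0|>R)+\frac{4\sinh^2(\mu R)}{S_\mu},\tag{3}$$
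*where the remainder is bounded uniformly in $\epsilon$. The boosted ratchet attains this with*
$$b^*=\frac{\int_0^Rx\sinh(\mu x)\,e^{x^2/2}\,dx}{\mu\int_0^R\cosh(\mu x)\,e^{x^2/2}\,dx}.\tag{4}$$

Without a dead zone the rate is $\mu^2$. The first term of $K$ is this rate times the fraction of time for which the circuit is active. The second is information collected at the two edges.

For weak signals we obtain the whole speed accuracy curve, both for the best holding rule and for the ratchet.

**Result 2 (weak signals).** *Let the input be OU, fix $R$ and $\epsilon$, and let $\mu\to0$. Then $\mu^2T^*(\epsilon)\to d(\epsilon)/\eta^*$, and the corresponding limit for the ratchet is $d(\epsilon)/\eta_0$, where*
$$\eta^*=q+\frac{4R^2}{S_0},\qquad \eta_0=\frac{(q+2R\varphi(R))^2}{q+\varphi(R)^2S_0}.\tag{5}$$
*For every $R>0$ we have $\eta_0<\eta^*<2\eta_0$. Moreover,*
$$1-\eta^*\sim\tfrac{2}{45}\varphi(0)R^5,\qquad 1-\eta_0\sim\tfrac{12}{45}\varphi(0)R^5\qquad(R\to0),$$
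$$\eta^*\sim2R^3\varphi(R),\qquad \eta_0\sim R^3\varphi(R)\qquad(R\to\infty).$$

Thus a better holding circuit can cut the cost of a narrow dead zone sixfold, and no further. For weak signals, no holding circuit is twice as fast as the ratchet.

Our last result covers all observers. Put $H=m-\tfrac12$ and
$$f(x)=2mx+\sum_{j=0}^{m-1}\max(1-jx,0),\qquad \alpha_m=\min_{x\ge1/H}f(x).$$
The function $f$ is convex, with corners at points $1/k$ and slope $m(5-m)/2$ at $1/H$. Hence
$$\alpha_m=\frac{m(m+4)}{2m-1}\quad(m\le5),\qquad \alpha_m=\min_{k\in\mathbb N}\Big(\frac{2m}k+\frac{k+1}2\Big)\quad(m\ge5).$$

**Result 3 (all observers).** *Consider the controlled duration task, for weak signals and $T\to\infty$. Let $c,C$ denote positive constants that depend only on $m$.*

*(a) As $R\to0$, the loss of the ratchet has order $R^5$ if $m=1$, and order $R^4$ if $m\ge2$.*

*(b) For small $R$, every observer has loss at least $cR^{\alpha_m}$. Some observer has loss at most $CR^{\alpha_m}\log^4(1/R)$. For $m\le2$ the ratchet attains this without the logarithm.*

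*(c) For $m=1$ and $R\to\infty$, the best efficiency of an observer is $(4+o(1))R^3\varphi(R)$.*

Since $\alpha_m>4$ for $m\ge3$, the ratchet has the best order exactly when $m\le2$.

### 3.2 Analysis: The evidence that survives a dead zone

#### 3.2.1 Reaction time task: Likelihood of the spliced input

Put $k_\pm=1/(p(\pm R)S_\mu)$, so that $k_-=e^{2\mu R}k_+$. We claim that under $\mathbb P_+$, the spliced input is an OU process reflected at $\pm R$, which jumps from $\pm R$ to $\mp R$ at rate $k_\pm$ per unit of local time. This is an instance of the classical elastic boundary (Itô and McKean, 1965).

To verify it, take $\lambda>0$ and a bounded continuous $h$. The resolvent of the OU process reflected at $R$ and killed there at rate $k_+$ is the bounded solution of
$$\mathcal Lv-\lambda v=-h\ \text{ on }[R,\infty),\qquad v'(R)=k_+v(R).$$
Extend $v$ to the dead zone by $v(x)=v(R)S_\mu^{-1}\int_{-R}^xdy/p(y)$. The extension is $C^1$, vanishes at $-R$, and satisfies $\mathcal Lv=0$ in the zone. Itô's formula for $e^{-\lambda A_t}v(I_t)$ shows that $v$ is also the resolvent of $Y$ killed on reaching $-R$. The other side is treated in the same way, and the strong Markov property joins the pieces. Under $\mathbb P_-$ the two rates are exchanged.

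Let $\ell^\pm$ be the local times of $Y$ at the edges, so that $\ell^\pm_{A_t}=L_t^{\pm R}$. Let $J_s$ be the sum of the jumps of $Y$. Then
$$X_s=Y_s-Y_0+\int_0^sY_u\,du-\ell_s^++\ell_s^--J_s$$
is a Brownian motion with drift $\pm\mu$ and variance rate 2. Observing $Y$ is equivalent to observing $Y_0$, $X$ and the exponential clocks that trigger the jumps.

The log-likelihood ratio of $\mathbb P_+$ to $\mathbb P_-$ therefore has four parts:

- The initial value contributes a term $\Lambda_0$.
- The Brownian motion contributes $\mu X_s$.
- A downward jump contributes $\log(k_+/k_-)=-2\mu R$, and an upward jump contributes $2\mu R$. The total is $\mu J_s$.
- Waiting for the jumps contributes $(k_--k_+)(\ell_s^+-\ell_s^-)$.

The jumps cancel in the sum. The coefficient of $\ell^+-\ell^-$ is $k_--k_+-\mu$. Since $(1/p)'=(x-\mu)/p$,
$$k_--k_+-\mu=-\frac1{S_\mu}\int_{-R}^R\frac{x\,dx}{p(x)}=\mu b^*.$$
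We conclude that
$$\Lambda_{A_t}=\mu E_t^{b^*}+\mu(Y_{A_t}-Y_0)+\Lambda_0.\tag{6}$$

*Summary:* Apart from endpoint terms, the boosted ratchet computes the log-likelihood ratio of everything that a holding circuit can see.

#### 3.2.2 Reaction time task: The bound and its attainment

Under $\mathbb P_+$, the four parts above show that $\Lambda_s-\Lambda_0-\mu^2s-u_+\ell_s^+-u_-\ell_s^-$ is a martingale, where
$$u_\pm=k_\pm\big(e^{\pm2\mu R}-1\mp2\mu R\big)>0 .$$
At $s=A_t$, the last three terms subtracted sum to $\int L_t^x\,g(dx)$, with
$$g(dx)=\mu^2\mathbf 1\{|x|>R\}\,dx+u_+\delta_R+u_-\delta_{-R}.$$
Direct substitution gives $\bar g=K$. Also $K\le\mu^2$, because $p(x)/p(-x)=e^{2\mu x}$ and Cauchy–Schwarz gives
$$\frac{4\sinh^2(\mu R)}{\mu^2}=\Big(\int_{-R}^Re^{\mu x}dx\Big)^2\le S_\mu\int_{-R}^Rp(x)\,dx .$$
The function $\psi$ for this $g$ thus has $\psi'\ge0$ above $R$ and $\psi'\le0$ below $-R$. In particular, it is bounded below.

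Take a holding rule with $\mathbb E_+\tau<\infty$. Apply Equation (2) at $\tau\wedge n$ and let $n\to\infty$:
$$\mathbb E_+\!\int L_\tau^x\,g(dx)\le K\,\mathbb E_+\tau+\mathbb E_+\psi(I_0)-\min\psi .$$
The local times at $\tau$ are therefore integrable, which justifies optional stopping at $A_\tau$. Wald's inequality now gives
$$K\,\mathbb E_+\tau\ge d(\epsilon)-C_0,\qquad C_0=\mathbb E_+\Lambda_0+\mathbb E_+\psi(I_0)-\min\psi.\tag{7}$$
The same holds under $\mathbb P_-$. This is the lower bound in Result 1.

We will also need that $C_0=O(\mu^2)$ for fixed $R$ as $\mu\to0$. Indeed, $u_\pm$ and $\sup|\psi'|$ are $O(\mu^2)$. Further, $\mathbb E_+\Lambda_0$ is at most the relative entropy of the whole input up to $\gamma_0$, which is $\mu^2(2+\mathbb E_+\gamma_0)$.

Now run the boosted ratchet with $b=b^*$. It cannot decrease while $I>-R$, so $Y_{A_\tau}\le-R$ when it stops at $-\theta$. By Equation (6),
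$$\mathbb P_+(\text{error})=\mathbb E_-\big[e^{\Lambda_{A_\tau}};\,E_\tau^{b^*}=-\theta\big]\le e^{-\mu\theta}\,\mathbb E_+e^{-\mu Y_0}.$$
Thus $\mu\theta=\log(1/\epsilon)+O(1)$ suffices, under either alternative.

To bound the time, use Equation (2) with $g(dx)=x\mathbf 1\{|x|>R\}dx+b(\delta_R-\delta_{-R})$. Its mean rate is
$$\bar g=\mu\,\mathbb P_+(|I_0|>R)+(1+b)\,(p(R)-p(-R)).\tag{8}$$
Since $1+b^*=(k_--k_+)/\mu$, this equals $K/\mu$ at $b=b^*$.

Cut the input into cycles that run from $R$ to $-R$ and back to $R$. The cycles are independent and identically distributed. By Equation (2), the increment of $E^{b^*}$ over a cycle has finite variance, and its mean is $K/\mu$ times the mean duration. The segment before the first cycle has integrable duration and increment. The decision is made no later than the end of the first cycle at which $E^{b^*}\ge\theta$. Wald's identity and Lorden's bound give $\mathbb E_+\tau\le\mu\theta/K+O(1)$. This proves Result 1.

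#### 3.2.3 Reaction time task: Weak signals

Fix $b\ge0$ and put $w=(1+b)\varphi(R)$. By Equation (8), $\bar g/\mu\to a:=q+2Rw$. The function $\psi'$ converges boundedly to $1$ outside the dead zone, and to $w/\varphi(x)$ inside it. Its mean square tends to $D:=q+w^2S_0$.

Equation (2), the ergodic theorem and the martingale central limit theorem show that $\mu E^b_{t/\mu^2}$ converges in law to a Brownian motion with drift $a$ and variance rate $2D$. With $\theta=\vartheta/\mu$, the error probability tends to
$$\epsilon=\frac1{1+e^{a\vartheta/D}}.\tag{9}$$

Mean times converge as well. Since $12z^2-4z^4\le9$, Itô's formula gives $\mathbb EZ_{\tau\wedge n}^4\le3+9\,\mathbb E(\tau\wedge n)$. Equation (2) then shows that $\mathbb E_+\tau$ is finite and
$$\bar g\,\mathbb E_+\tau=\mathbb E_+E^b_\tau+O\big((1+\mathbb E_+\tau)^{1/4}\big).$$
Hence $\mu^2\mathbb E_+\tau\to(1-2\epsilon)\vartheta/a=d(\epsilon)/\eta_b$, where $\eta_b=a^2/D$. Expanding the squares gives
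$$\eta^*-\eta_b=\frac{q\,(2R-wS_0)^2}{S_0D}.\tag{10}$$
Since $\varphi(R)S_0<2R$, this is positive at $b=0$ and vanishes at some $b>0$. Conversely, $K/\mu^2\to\eta^*$ and $C_0\to0$, so Equation (7) shows that no holding rule does better. This proves both limits in Result 2.

It remains to compare them. By Equation (10), $\eta^*<2\eta_0$ whenever $S_0\ge q/\varphi(R)^2$. This condition holds at $R=1$, where the two sides are about $5.99$ and $5.42$. It persists for larger $R$, because the difference has derivative $4/\varphi(R)-2Rq/\varphi(R)^2\ge0$. For $R\le1$ and $b=0$ we have $D\le a$, so $\eta_0\ge a>0.8$, while $\eta^*\le1$.

The small-$R$ formulas follow from Equations (5) and (10) and the expansions
$$1-q=2R\varphi(0)\Big(1-\frac{R^2}6+\frac{R^4}{40}+\cdots\Big),\qquad S_0=\frac{2R}{\varphi(0)}\Big(1+\frac{R^2}6+\frac{R^4}{40}+\cdots\Big).$$
The large-$R$ formulas follow from $q\sim2\varphi(R)/R$ and $S_0\sim2/(R\varphi(R))$.

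*Summary:* For weak signals, the ratchet stretches the time axis of the speed accuracy curve by $1/\eta_0$. The least stretch for a holding rule is $1/\eta^*$.

#### 3.2.4 Controlled duration task: Loss of the ratchet

From now on $\mu=0$. Put $U=\int_0^TZ_t\,dt$, so that $\operatorname{Var}U\sim\sigma^2T$. By Girsanov's theorem, the derivative of the log-likelihood in $\mu$ is $\sigma^{-2}U$ plus a fixed linear function of $(\mathbf Z_0,\mathbf Z_T)$. The covariance of this derivative with $V$ is $\partial_\mu\mathbb E_+V$. The efficiency of $V$ is therefore $\operatorname{Corr}(V,U)^2+o(1)$, uniformly in $V$, and
$$\text{least loss}=\frac{\mathbb E\operatorname{Var}(U\mid\text{observed path})}{\sigma^2T}+o(1).\tag{11}$$
For $m=1$, Equation (2) shows that $E_T^b$ has limiting efficiency $\eta_b$. The two tasks thus use the same scale.

The ratchet computes $U-\int_0^Tr(Z_t)dt$, where $r(z)=z\mathbf 1\{|z|\le R\}$. Let $\rho(t)$ be the autocorrelation of $Z$, which is positive and decays exponentially. Put $\Delta=1-\rho^2$. Symmetrizing the bivariate normal density gives
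$$\Gamma(t):=\mathbb E\,r(Z_0)r(Z_t)=\iint_{[-R,R]^2}xy\,\sinh\!\Big(\frac{\rho xy}\Delta\Big)\,e^{-(x^2+y^2)/(2\Delta)}\frac{dx\,dy}{2\pi\sqrt\Delta}.$$
Always $0\le\Gamma\le\Gamma(0)\le CR^3$. When $\Delta\ge R^2$, the bounds $u\le\sinh u\le ue^u$ for $u\ge0$ give $\Gamma\asymp\rho R^6\Delta^{-3/2}$.

Now $\Delta\asymp\min(t,1)$ for $m=1$, and $\Delta\asymp\min(t^2,1)$ for $m\ge2$. The variance rate $2\int_0^\infty\Gamma$ of the discarded input is therefore of order $R^5$ and $R^4$, respectively. Its regression coefficient on $U$ is $\mathbb E[Z_0r(Z_0)]=O(R^3)$, which accounts for only $O(R^6)$ of this rate. The rest is orthogonal to $U$. This proves Result 3(a).

#### 3.2.5 Controlled duration task: A bound for every observer

We give the observer extra information: the full state $\mathbf Z$ at all multiples of a step $\delta\le1$. This can only reduce the quantity in Equation (11). Given these states, the paths in different cells are independent. They remain so given the observed path, because each cell is censored separately. Conditional variances therefore add over cells.

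On the cell $[0,\delta]$, write $Z=Z^\circ+N$, where
$$Z^\circ_t=\mathbb E[Z_t\mid\mathbf Z_0],\qquad N_t=\sigma\int_0^t\frac{(t-s)^{m-1}}{(m-1)!}e^{-(t-s)}\,dW_s .$$
The two parts are independent. Solving the homogeneous equation gives $\sup|Z^\circ|\le C\sum_{j<m}\delta^j|Z_0^{(j)}|$. Since $e^tN_t$ is an $(m-1)$-fold integral of a martingale, Doob's inequality gives $\mathbb E\sup|N|\le C\delta^H$.

Split $N=M+B$, where $M$ is its conditional mean given the two endpoint states. The bridge $B$ is independent of these states, and $M$ is independent of $\mathbf Z_0$. By Jensen's inequality, both have expected supremum at most $C\delta^H$.

The area of the bridge is Gaussian. The kernel of the Wiener integral $\int_0^\delta N$ is $\sigma(1-e^{-u}\sum_{j<m}u^j/j!)$, with $u=\delta-s$. The endpoint state reveals the Wiener integrals with kernels $u^je^{-u}$, $j<m$. Hence
$$\operatorname{Var}\int_0^\delta B=\sigma^2\min_{\deg P<m}\int_0^\delta e^{-2u}\big(e^u-P(u)\big)^2du\ \ge\ c\,\delta^{2m+1}.$$
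For the inequality, pair $e^u-P$ with the $m$th derivative of $u^m(\delta-u)^m$. Integration by parts shows that the pairing has size at least $c\delta^{2m+1}$. That derivative has squared norm at most $C\delta^{2m+1}$, so Cauchy–Schwarz gives the claim.

Choose $\delta=c_1R^x$, with $x\ge1/H$ and $c_1$ small. Then each of $\sup|M|$ and $\sup|B|$ is at most $R/4$ with probability at least $1/2$. Since $\mathbf Z_0$ has a positive continuous density, the event $\mathcal F=\{\sup|Z^\circ+M|\le R/2\}$ satisfies
$$\mathbb P(\mathcal F)\ge c\prod_{j<m}\min(1,R\delta^{-j}).$$

Given endpoint states in $\mathcal F$, the whole cell is silent with probability at least $1/2$. The observer then learns only that it was silent. Conditioning on such an event at most doubles the density of $\int B$. A density bounded by $h$ has variance at least $1/(12h^2)$, so the conditional variance is still at least $c\delta^{2m+1}$.

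There are $\lfloor T/\delta\rfloor$ cells, so Equation (11) gives
$$\text{least loss}\ \ge\ c\,\delta^{2m}\prod_{j<m}\min(1,R\delta^{-j})\ \ge\ cR^{f(x)}.$$
Taking the minimizing $x$ proves the lower bound in Result 3(b).

#### 3.2.6 Controlled duration task: Extrapolating through silences

For $m\le2$, the upper bound follows from Result 3(a). Let $m\ge3$, and put $\lambda=\log(1/R)$.

When $|Z_t|>R$, set $\hat Z_t=Z_t$. Otherwise let $t^-=\sup\{s<t:|Z_s|>R\}$. By continuity, the state $\mathbf Z_{t^-}$ is determined by the visible path. If $t-t^-<1$, let $\hat Z_t$ be the Taylor polynomial of degree $m-1$ about $t^-$, evaluated at $t$ and clipped to $[-R,R]$. If $t-t^-\ge1$, let $\hat Z_t=0$. The observer reports $\int_1^T\hat Z_t\,dt$.

The error $e_t=Z_t-\hat Z_t$ is stationary and bounded by $2R$. It has mean zero by symmetry, and depends only on the path in $[t-1,t]$. By the Markov property and the Kolmogorov–Rozanov theorem, correlations between the blocks $\int_n^{n+1}e_t\,dt$ decay exponentially, uniformly in $R$. It thus suffices to show that
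$$\Big\|\int_0^1e_t\,dt\Big\|_2\le C\lambda^2R^{\alpha_m/2}.\tag{12}$$

Consider the dyadic scales $\delta\in[R,1]$. Outside an event of probability at most $CR^{-1}e^{-c\lambda^2}$, and for all these scales, $Z^{(m-1)}$ oscillates by at most $\lambda\sqrt\delta$ on every subinterval of $[-1,1]$ of length $2\delta$. This follows from Gaussian concentration and a union bound. The exceptional probability is smaller than every power of $R$, so it does not affect Equation (12).

Let $\Theta_\delta$ be the measure of the times $t\in[0,1]$ for which all of $[t-\delta,t]$ is silent. Group the times by the size of $t-t^-$. Outside the exceptional event, Taylor's theorem gives
$$\int_0^1|e_t|\,dt\le C\lambda R^H+C\lambda\sum_\delta\min(\delta^H,R)\,\Theta_\delta.\tag{13}$$
The first term is small enough, since $\alpha_m\le f(1/2)=m+\tfrac32\le2H$. For the others, we claim that
$$\mathbb E\,\Theta_\delta^2\le C\delta\prod_{j=0}^{n-1}R\delta^{-j}\qquad(3\le n\le m).\tag{14}$$

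To prove this, take $t_0<\dots<t_j$ in $[-1,1]$, with $1\le j<m$. The spectral density of $Z$ is proportional to $(1+\omega^2)^{-m}$. For any coefficients $a_i$ and any smooth compactly supported $h$, Cauchy–Schwarz in frequency gives
$$\Big|h(t_j)-\sum_{i<j}a_ih(t_i)\Big|^2\le C\operatorname{Var}\Big(Z_{t_j}-\sum_{i<j}a_iZ_{t_i}\Big)\int|\hat h(\omega)|^2(1+\omega^2)^md\omega .$$
Let $h$ be $\prod_{i<j}(t-t_i)$ times a fixed cutoff equal to one on $[-1,1]$. It follows that $Z_{t_j}$ has conditional standard deviation at least $c(t_j-t_{j-1})^j$, given the earlier values. Its conditional probability of lying in the dead zone is at most $CR(t_j-t_{j-1})^{-j}$.

Now bound the probability that both $[-\delta,0]$ and $[s-\delta,s]$ are silent, for $0\le s\le1$. If $s\le\delta$, use $n$ equally spaced points in $[-\delta,0]$, which gives $C\prod_{j<n}R\delta^{-j}$. If $s>\delta$, use $n-1$ such points and the point $s$. This gives an extra factor $(\delta/s)^{n-1}$. Integrating over $s$ proves Equation (14), since $n\ge3$.

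For $\delta=R^x$, the corresponding term of Equation (13) therefore has squared norm at most $C\lambda^2R^{F_n(x)}$, where
$$F_n(x)=\max(2Hx,2)+x+\sum_{j<n}(1-jx).$$
We can always choose $n$ so that $F_n(x)\ge\alpha_m$:

- If $1/H\le x\le1/2$, let $n$ count the indices $0\le j<m$ with $jx\le1$. Then $F_n(x)=f(x)$.
- If $x>1/2$, take $n=3$. Then $F_3(x)=3+(2m-3)x\ge f(1/2)$.
- If $x<1/H$, take $n=m$. On this interval $F_m$ is affine, with endpoint values $m+2$ and $f(1/H)$.

Summing over the $O(\lambda)$ scales gives Equation (12), and completes Result 3(b).

*Summary:* The unavoidable loss comes from stretches in which the input and several of its derivatives are small together. Extrapolation loses no more than this, up to logarithms.

#### 3.2.7 Controlled duration task: Wide dead zones

Let $m=1$ and $G(x)=\int_0^xdy/\varphi(y)$. Call an excursion of $Z$ from zero *tall* if it reaches $\pm R$. A round trip from $0$ to $R$ takes mean time $G(R)=S_0/2$, so tall excursions occur at total rate $4/S_0$.

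Reveal the path of $|Z|$ and the signs of the tall excursions. This determines the observed path. Given $|Z|$, all excursion signs are independent and fair. The conditional mean $\tilde U$ of $U$ is therefore the signed sum of the areas of the tall excursions within $[0,T]$. If $\mathcal A$ is the unsigned area of one tall excursion, every observer has limiting efficiency at most
$$\lim_{T\to\infty}\frac{\operatorname{Var}\tilde U}{2T}=\frac{2\,\mathbb E\mathcal A^2}{S_0}.\tag{15}$$

Split a positive tall excursion at its first visit to $R$, so that $\mathcal A=\mathcal A_\uparrow+\mathcal A_\downarrow$. The duration $\zeta$ of the second part satisfies $\mathbb P(\zeta>t)\le R/\sqrt{e^{2t}-1}$, by the reflection principle. Hence $\mathbb E\zeta^2=O(\log^2R)$. Integrating the OU equation gives $\mathcal A_\downarrow=R+\sqrt2W_\zeta$, so $\mathcal A_\downarrow/R\to1$ in $L^2$.

By time reversal, $\mathcal A_\uparrow$ has the law of the area after the last visit to $R$, which is at most $\mathcal A_\downarrow$. The Green function of the diffusion conditioned to reach $R$ before $0$ gives
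$$\mathbb E\mathcal A_\uparrow=\int_0^Rx\varphi(x)G(x)\Big(1-\frac{G(x)}{G(R)}\Big)dx\sim R,$$
because $x\varphi(x)G(x)\to1$ and $G(R-1)/G(R)\to0$. Thus $\mathcal A/(2R)$ has mean tending to one and $L^2$ norm at most $1+o(1)$. It tends to one in $L^2$, and the bound in Equation (15) is $(4+o(1))R^3\varphi(R)$.

To attain the bound, let $V$ be the signed count of exits from the dead zone that follow a silence of duration at least $R$. The number $\nu$ of such exits in a tall excursion depends only on $|Z|$, and $\nu\le1+\zeta/R$. We can have $\nu=0$ only if $|Z|$ reached $R$ within time $R$ of the end of the previous tall excursion. The fourth-moment estimate of Section 3.2.3, started from zero, bounds this probability by $9/R^3$.

So $\nu\to1$ in $L^2$, and independence of the signs gives
$$\lim_{T\to\infty}\frac{\operatorname{Var}(\tilde U-2RV)}{\operatorname{Var}\tilde U}=\frac{\mathbb E(\mathcal A-2R\nu)^2}{\mathbb E\mathcal A^2}\longrightarrow0\qquad(R\to\infty).$$
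Since $\operatorname{Cov}(V,U)=\operatorname{Cov}(V,\tilde U)$, this proves Result 3(c).

### 3.3 Room for improvement at realistic limits

The table evaluates Equation (5). It also gives the weak-signal efficiency $q+2R\varphi(R)$ of the ratchet for independent samples. The first two rows are limits used by Cain et al.

| $R$ | Input ignored | Ratchet, independent samples | Ratchet, OU input | Best holding rule, OU input |
|---|---|---|---|---|
| 0.85 | 60% | 0.868 | 0.980 | 0.993 |
| 1.15 | 75% | 0.724 | 0.934 | 0.971 |
| 1.5 | 87% | 0.522 | 0.830 | 0.909 |
| 2 | 95% | 0.261 | 0.597 | 0.720 |

The first row agrees with their finding that the continuous model loses almost nothing at $R=0.85$, although the discrete model predicts a visible loss. The last row shows that a circuit can stand still 95% of the time and keep 72% of the ideal speed for weak signals. No holding rule with that dead zone keeps more.

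## 4 Discussion

A continuous input must pass through the edges of a dead zone, and the time it spends at each edge reflects the drift across the interior. Equation (3) measures this information, and the boosted ratchet collects all of it.

The boost also clarifies an observation of Cain et al. For independent samples, and neglecting overshoot, they found that accuracy at a fixed threshold does not depend on $R$. By Equation (9), this fails for the ratchet with OU input and weak signals, since $a>D$. The optimal boost gives $a=D$ and restores it.

Several lines of earlier work are close. Dead-zone detectors (Kassam and Thomas, 1976), censoring sensors (Rago et al., 1996) and the information in thresholded signals (Greenwood et al., 1999) have been studied for independent samples. Poor and Thomas (1979) optimized memoryless nonlinearities for weak signals in dependent discrete-time noise. Result 1 instead covers circuits with arbitrary internal state, at any signal strength. Iacus et al. (2009) estimated the drift of a diffusion hidden below a threshold. Their asymptotic precision is an integral over the visible region, the analogue of the first term of $K$ alone. The conditional variance estimate behind Equation (14) is in the spirit of local nondeterminism (Berman, 1973). We know of no earlier derivation of the rate $K$, the optimal boost, or the exponents $\alpha_m$ for smooth input.

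The exponents are not monotone in the amount of filtering, and the alpha-function synapse is the worst case. Intuitively, an OU input leaves a narrow dead zone too quickly to hide much. A very smooth input can linger there, but it is predictable. An input with two filtering stages lingers and is hard to predict.

Our results have three limitations. The circuits that attain the bounds are perfectly tuned, and we have not shown that the boost helps under mistuning. The exact rate $K$ applies to OU input and holding rules, and Result 3(c) shows that timing the silences can add information. Finally, for $m\ge3$ the upper and lower bounds differ by a power of a logarithm, and the observer that we construct needs exact derivatives of the visible input.
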